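\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LR}{\mathcal{L}}
\newcommand{\bigO}{\mathcal{O}}
\allowdisplaybreaks

\begin{document}

\title{Exact Minimum Description Length Coclustering\\ Overfits Weak Patterns in Large Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the coclustering that exactly minimizes the MODL description length of a sparse multigraph.
The graph has $n$ vertices per side, equal expected degrees, and an average degree $d$ between a large constant and a small power of $n$.
Its edges follow an arbitrary latent kernel whose relative deviation $\delta$ from independence is weak: $d\delta^2$ is at most a small multiple of $\ell=\min(d,\log n)$.
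We prove that, with probability tending to one, the best model has either one cocluster or $e^{\Omega(\ell)}$ of them.
The second case occurs as soon as the evidence for the kernel exceeds $e^{-\Omega(\ell)}$ nats per vertex, and the estimated edge density then has Kullback--Leibler error $\Omega(\ell/d)$.
In particular, the method is inconsistent on a fixed weak model with two blocks when $d\to\infty$ and $d\le\log n$.
The reason is that models fitted to the noise reach the evidence of the true kernel up to $e^{-\Omega(\ell)}$ nats per vertex, whereas coarse models cannot.
A similar dichotomy holds for criteria of the integrated completed likelihood type.
The results are asymptotic, and our constants are far from practical graph sizes.
\end{abstract}

\section{Introduction}

Purchases, word occurrences and phone calls are naturally stored as directed multigraphs.
A coclustering summarizes such a graph by a partition of its sources, a partition of its targets, and the edge counts between the parts.
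A widely used way of choosing the number of parts is to minimize the length of a code that describes the partitions and then the edges.
This principle is behind the MODL method of Boull\'e \cite{Boulle15}, the description lengths used in network science \cite{Peixoto13,Peixoto17}, and the exact integrated completed likelihood (ICL) \cite{Come15,Wyse17}.
It needs no tuning, and it is expected to have the following properties:
\begin{enumerate}
\item It does not report clusters that are due to noise.
\item It reacts to a true pattern with as few edges as possible.
\item Its estimate approaches the true edge density.
\end{enumerate}

\smallskip
Boull\'e proves the third property when the vertex set is fixed and the number of edges grows.
He points out that large real graphs lie in an intermediate phase, where a pattern is visible but the edges are far too few for this limit to apply.
He studies that phase by experiments, in which the number of clusters never exceeds the true one.

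In this paper, we analyze the intermediate phase for the exact minimizer of the criterion.
We consider all weak latent kernels with equal expected degrees, for average degrees from a large constant to a small power of the number of vertices.
In this setting, the second property holds in a strong form: the best code length matches the evidence available to an observer who knows the kernel.
However, the first and third properties fail.
The best model is either the null model or an extremely fine one, and the fine one estimates the density less accurately than the uniform distribution does.
This happens even when the graph is generated by a model with two clusters per side.

The mechanism is the following.
When the cluster of some vertices is uncertain, many partitions are about equally good, and a code that names one of them is wasteful.
A much finer model can remove the uncertainty by declaring a small fraction of its coclusters empty.
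We show that the noise of the graph contains enough empty coclusters to repay both the additional labels and the original waste, up to an exponentially small amount per vertex.

Section~\ref{secRelated} reviews earlier work.
Section~\ref{secModel} recalls the criterion and defines the random graphs.
Section~\ref{secResults} states the main theorems.
Section~\ref{secExamples} applies them to artificial graph families and to other criteria, and Section~\ref{secConclusion} concludes.
The proofs are in the Appendix.

\section{Related Work}
\label{secRelated}

We relate our results to four lines of research.

\subsection{Description length of blockmodels}
Peixoto \cite{Peixoto13} derives a detection threshold for description length methods by comparing the planted partition with the null model.
Later criteria refine the priors \cite{Peixoto17}, and the exact ICL \cite{Come15,Wyse17} has the same structure.
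At a fixed number of clusters, optimized partitions are known to be able to fit noise \cite{ZhangMoore14}, and the cost of coding the labels is meant to prevent this.
We show that, in our setting, the minimum is not attained near the planted partition, and that this cost does not prevent overfitting.

\subsection{Consistent estimation of blockmodels}
The number of blocks can be estimated consistently by penalized likelihoods when the average degree grows \cite{WangBickel17,Cerqueira20,Cerqueira26}.
With a suitable number of blocks, least squares estimators of the edge probabilities are minimax optimal \cite{Gao15,Klopp17}.
These results use a specially chosen penalty or a given model size.
Ours concerns the unmodified code length, and shows that the difference matters.

\subsection{Two-part codes}
The classical risk bounds for two-part codes multiply the model cost by a factor larger than one \cite{BarronCover91}.
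With the factor one, specially constructed priors can make convergence slow \cite{Zhang06}.
Bits-back coding \cite{HintonVanCamp93} recovers the waste of a two-part code by changing the code.
Here the prior is a standard one and the code is unchanged: the minimizer itself recovers the waste, by overfitting.

\subsection{Planted models}
Our proof borrows the idea of planting a solution without noticeably changing a random graph \cite{Achlioptas08,Krzakala09}.
It uses second moment bounds over overlap matrices \cite{AchlioptasNaor05,Banks16}, the all-or-nothing behavior of posterior overlaps \cite{NilesWeed20}, the cavity method \cite{CojaOghlan18} and soft covering \cite{Wyner75}.
The new difficulty is that we plant inside a graph that already has an arbitrary weak structure.
Its evidence has no closed form, and we must match it with exponentially small error per vertex.

\section{MODL Approach for Sparse Graphs}
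\label{secModel}

\subsection{MODL Criterion for Graphs}

Let $G$ be a multigraph with $n$ sources, $n$ targets and $m\ge n$ edges.
A model $M$ partitions the sources into $k_S$ clusters, indexed by $a$, and the targets into $k_T$ clusters, indexed by $b$.
Empty clusters only increase the criterion, so we exclude them.
Table~\ref{tabNotation} gives the notation.
Logarithms are natural.

\begin{table}[!htb]
\caption{Notation}
\label{tabNotation}
\centering
\begin{tabular}{|l|l|}
\hline
$d=m/n$ & average degree\\
$\ell$ & $\min(d,\log n)$\\
\hline
$k_E=k_Sk_T$ & number of coclusters\\
$n_a,\ n_b$ & cluster sizes\\
$m_{ab}$ & edge count of a cocluster\\
$m_a,\ m_b$ & edge counts of the clusters\\
$H_S,\ H_T$ & entropies of $(n_a/n)$ and $(n_b/n)$\\
$B(n,j)$ & number of partitions of $n$ items into $\le j$ parts\\
\hline
\end{tabular}
\end{table}

The criterion of \cite{Boulle15} is
\begin{align}
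c(M)={}&2\log n+\log B(n,k_S)+\log B(n,k_T)\nonumber\\
&+\log\binom{m+k_E-1}{m}+\log\frac{m!}{\prod_{a,b}m_{ab}!}\nonumber\\
&+\sum_a\Big[\log\binom{m_a+n_a-1}{m_a}+\log m_a!\Big]\nonumber\\
&+\sum_b\Big[\log\binom{m_b+n_b-1}{m_b}+\log m_b!\Big]\nonumber\\
&-\sum_v\log(\deg v)!,\label{eqCriterion}
\end{align}
where $v$ runs over the $2n$ vertices.
A \emph{best model} is a global minimizer of $c$.
The \emph{null model} $M_\emptyset$ has $k_E=1$, and the \emph{gain} of $M$ is $\gamma(M)=c(M_\emptyset)-c(M)$.
For $i$ in cluster $a$ and $j$ in cluster $b$, the estimated edge density is
\[
\hat p_{ij}=\frac{m_{ab}}{m}\,\frac{\deg i}{m_a}\,\frac{\deg j}{m_b}.
\]
The mutual information of $\hat p$ is that of the table $(m_{ab}/m)$, and we denote it by $\hat I$.

We also use the nonnegative quantities
\[
J=\KL\Big(\frac{m_{ab}}m\Big\|\frac{n_an_b}{n^2}\Big),\quad
R_S=\KL\Big(\frac{m_a+n_a}{m+n}\Big\|\frac{n_a}n\Big),
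\]
and the analogous quantity $R_T$.

\smallskip
\begin{lemma}\label{lemCriterion}
Uniformly over graphs and models,
\begin{align*}
\gamma(M)={}&mJ-n\log k_E-(m+n)(R_S+R_T)\\&+\bigO(k_E\log m).
\end{align*}
\end{lemma}
\begin{IEEEproof}See Appendix.\end{IEEEproof}

\subsection{Random Graphs with a Weak Kernel}

\begin{definition}
A \emph{kernel of contrast $\delta$} is a measurable function $W:[0,1]^2\to[1-\delta,1+\delta]$ whose integral in either variable is identically $1$.
To generate $G$, give independent uniform positions $x_i,y_j$ to the vertices, and draw $m$ independent edges from the density $p_{ij}\propto W(x_i,y_j)$.
\end{definition}
\smallskip

No smoothness or block structure is required.
The information of the kernel is $I=\iint W\log W\le\delta^2$.
Its \emph{evidence} on a graph $G$ is
\begin{equation}\label{eqEvidence}
\Lambda(G)=\log\E_{x,y}\Big[e^{-m(\bar W-1)}\prod_{(i,j)\in G}W(x_i,y_j)\Big],
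\end{equation}
where $\bar W=n^{-2}\sum_{i,j}W(x_i,y_j)$ and edges are counted with multiplicity.
This is the log-likelihood ratio of the kernel against the Erd\H{o}s--R\'enyi model, both in their Poisson form.
It is the best test statistic for an observer who knows $W$ but not the positions.

Let $\varepsilon=10^{-10}$ and let $d_0$ be a sufficiently large absolute constant.
All our theorems assume
\begin{equation}\label{eqH}
d_0\le d\le n^{\varepsilon},\qquad d\delta^2\le\varepsilon\ell.\tag{H}
\end{equation}
Both $m$ and $W$ may depend on $n$.
``With high probability'' (w.h.p.) means with probability tending to $1$ as $n\to\infty$, uniformly under \eqref{eqH}.
We use two granularities and one accuracy:
\begin{equation}\label{eqScales}
K=e^{\ell/10^8},\qquad k=\lceil e^{\ell/10^4}\rceil,\qquad \eta=k^{-1/20}.
\end{equation}
Thus $K$, $k$ and $1/\eta$ are exponential in $d$ when $d\le\log n$, and are powers of $n$ otherwise.
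The constants have not been optimized.

\section{Behavior of the Best Model}
\label{secResults}

We first compare the gain of fine and coarse models with the evidence, and then deduce the form of the best model.

\subsection{Fine Models Reach the Evidence}

\begin{theorem}\label{thmFine}
Under \eqref{eqH}, w.h.p. some model with $k$ clusters per side satisfies
\[
\gamma(M)\ge\Lambda-2\eta n,
\]
and every model with at most $\sqrt m$ clusters per side satisfies $\gamma(M)\le\Lambda+3\sqrt m\log m$.
\end{theorem}
\begin{IEEEproof}See Appendix.\end{IEEEproof}
\smallskip

The search procedure of \cite{Boulle15} also works with $\bigO(\sqrt m)$ clusters per side.
Among the models with at most $\sqrt m$ clusters per side, the best gain is $\Lambda+\bigO(\eta n)$.
One pair of partitions, chosen without knowing $W$, thus compresses the graph almost as well as the average \eqref{eqEvidence} over all positions.

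\subsection{Coarse Models Do Not}

\begin{theorem}\label{thmCoarse}
Under \eqref{eqH}, w.h.p. every model with $2\le k_E\le K$ satisfies
\[
\gamma(M)\le\Lambda-nk^{-1/100}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix.\end{IEEEproof}
\smallskip

This loss is small, but it is much larger than $2\eta n$.
It applies to all coarse partitions, including those optimized on the observed graph.

\subsection{Null or Overfitted}

We now come to the main result.

\smallskip
\begin{theorem}\label{thmMain}
Under \eqref{eqH}, w.h.p. every best model either is the null model or satisfies
\begin{equation}\label{eqOverfit}
k_E>K,\quad \hat I\ge\frac{25\,\varepsilon\ell}{d},\quad \KL(\hat p\|p)\ge\frac{10\,\varepsilon\ell}{d}.
\end{equation}
Moreover, w.h.p. the null model is not a best model if $\Lambda>2\eta n$.
The same holds if the minimization is restricted to at most $\sqrt m$ clusters per side.
\end{theorem}
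\begin{IEEEproof}See Appendix.\end{IEEEproof}
\smallskip

The bounds \eqref{eqOverfit} do not depend on the kernel.
By contrast, the true information is at most $\delta^2$, and the uniform density is at divergence at most $2\delta^2$ from $p$.
When $d\delta^2=o(\ell)$, a non-null best model therefore overstates the information by an unbounded factor.
Its estimate is also worse, by an unbounded factor, than one that ignores the data.

The next theorem gives two situations in which the null model is rejected.
Split $[0,1]$ into $r$ equal intervals, average $W$ on each of the $r^2$ squares, and let $I_r$ be the information of the resulting kernel.

\smallskip
\begin{theorem}\label{thmDetection}
Assume \eqref{eqH}.
\begin{enumerate}
\item If $dI_r\ge2\log r+1$ for some $r$, then w.h.p. every best model satisfies \eqref{eqOverfit}.
\item Consider any test whose false alarm probability on Erd\H{o}s--R\'enyi multigraphs with $m$ edges is at most $e^{-3\eta n}$. It may depend on $W$. Then w.h.p., if the test rejects, every best model satisfies \eqref{eqOverfit}.
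\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix.\end{IEEEproof}

\section{Artificial Graph Families and Other Criteria}
\label{secExamples}

We apply the theorems to weak versions of two graph families used in \cite{Boulle15}, and then turn to other codes.

\subsection{Block-Diagonal Graphs}

Take two equal blocks, with $W=1+\delta$ on the diagonal blocks and $W=1-\delta$ elsewhere.
Then $I_2\ge\delta^2/2$, and Theorem~\ref{thmDetection} applies when \eqref{eqH} holds and $d\delta^2\ge5$.

First fix $0<\delta\le10^{-5}$, and let $d\to\infty$ with $d\le\log n$.
The true model has four coclusters, and the number of edges per vertex diverges.
Yet the best model has $e^{\Omega(d)}$ coclusters, and $\KL(\hat p\|p)$ stays above a positive constant.

Next take $\delta^2=5/d$ and $\log n\le d\le n^\varepsilon$.
The best model then has $n^{\Omega(1)}$ coclusters, and $\hat I/I=\Omega(\log n)$.

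\subsection{Circular Graphs}

Let $W(x,y)=1+\delta\cos2\pi(x-y)$.
Its averages on pairs of half circles are $1\pm4\delta/\pi^2$, so $I_2\ge8\delta^2/\pi^4$.
Under \eqref{eqH}, the best model is overfitted as soon as $d\delta^2\ge30$.
One might expect the number of clusters to increase gradually with the strength of such a smooth pattern.
By Theorem~\ref{thmMain}, it instead avoids the whole range $2\le k_E\le K$.

\subsection{Comparison with Other Description Lengths}

Instead of using a uniform prior on partitions, one can code the cluster sizes and then the partition given these sizes, as in \cite{Peixoto17}.
Dirichlet priors \cite{Come15,Wyse17} have the same effect.
The term $n\log k_E$ of Lemma~\ref{lemCriterion} then becomes $n(H_S+H_T)$.
Removing the degree correction removes $R_S+R_T$.
We say that a criterion is \emph{of ICL type} if, for some $\theta\in[0,1]$, its gain is uniformly
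\[
mJ-n(H_S+H_T)-\theta(m+n)(R_S+R_T)+\bigO(k_E\log m).
\]

\begin{theorem}\label{thmICL}
Assume \eqref{eqH} and fix a criterion of ICL type.
W.h.p., each of its minimizers either has $k_E>K$, or has on each side one cluster containing more than $90\%$ of the vertices.
\end{theorem}
\begin{IEEEproof}See Appendix.\end{IEEEproof}
\smallskip

On the block-diagonal graphs above, such a criterion thus selects neither the planted partition nor any model with two clusters per side that is close to it.

\section{Conclusion}
\label{secConclusion}

We have analyzed exact description length coclustering on sparse graphs with a weak kernel and equal expected degrees.
The best gain measures the evidence for the pattern very accurately.
The model that attains it, however, is either null or overfitted.

This does not contradict the consistency theorems of \cite{Boulle15}, where the vertex set is fixed.
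Nor does it contradict its experiments, which use stronger patterns, moderate sizes and a heuristic search.
Our proof shows that the overfitted models exist, and gives no efficient way of finding them.
It does show that, in our setting, a guarantee against overfitting cannot follow from minimizing the criterion alone.

Future work could determine realistic constants and treat unequal degrees.
We also leave open whether the null model beats all fine models on Erd\H{o}s--R\'enyi graphs; we only show that it beats the coarse ones.

\appendix

\subsection{Preliminaries}

Constants in $\bigO(\cdot)$ are absolute.
We take $d_0$ and $n$ large, so that $\ell$ and $k$ are large.
Put $L=\log k$.
From \eqref{eqH} and \eqref{eqScales},
\begin{equation}\label{eqSizes}
\begin{gathered}
d\le k^{0.001},\quad k\le2n^{0.0001},\quad L\le d/5000,\\
d\delta^2\le L/10^4,\quad\delta\le10^{-5}.
\end{gathered}
\end{equation}
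Let $\varphi(x)=x\log x-x+1$, so that $\varphi(x)\ge(\sqrt x-1)^2$.
For $n\times n$ matrices, let $\langle U,U'\rangle=n^{-2}\sum_{i,j}U_{ij}U'_{ij}$, with associated norm $\|\cdot\|$.
Functions act on matrices entrywise.

The \emph{Poisson graph with kernel $U\ge0$} has independent Poisson edge counts with means $mU_{ij}/n^2$.
Let $P_0$ be its law for $U=1$, with expectation $\E_0$.
The likelihood ratio of kernel $U$ against $P_0$ is
$\LR_U=e^{-m\langle U-1,1\rangle}\prod_{(i,j)\in G}U_{ij}$.
The Poisson generating function gives
\begin{align}
\E_0\,\LR_U\LR_{U'}&=\exp\big(m\langle U-1,U'-1\rangle\big),\label{eqSecond}\\
\E_0\sqrt{\LR_U\LR_{U'}}&=\exp\big(-\tfrac m2\|\sqrt U-\sqrt{U'}\|^2\big).\label{eqHalf}
\end{align}
For a single row, the same identities hold with $d$ in place of $m$ and with averages over that row.

Let $P$ be the law of the Poisson graph with random kernel $(W(x_i,y_j))$.
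Then $dP/dP_0=e^\Lambda$.
By Markov's inequality, every $X\ge0$ satisfies
\begin{equation}\label{eqMarkov}
P\big(X>x\,e^\Lambda\,\E_0X\big)\le1/x.
\end{equation}
We call a set of graphs \emph{negligible} if its probability under $P$ is $o(m^{-1/2})$.

\smallskip
\begin{lemma}\label{lemTransfer}
The graph with exactly $m$ edges avoids any given negligible set w.h.p.
\end{lemma}
\begin{IEEEproof}
The variables $W(x_i,y_j)-1$ are centered and uncorrelated, because $W$ has unit marginals.
So $|\bar W-1|\le m^{-1/2}$, except with probability $m\delta^2/n^2=o(1)$.
Given such positions, the Poisson graph has exactly $m$ edges with probability $\Omega(m^{-1/2})$, and it then has the required law.
\end{IEEEproof}
\smallskip

From now on we work under $P$.
Statements about the criterion concern graphs with exactly $m$ edges.
A function of the graph is \emph{Lipschitz} if adding one edge changes it by at most $1$.
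The evidence $\Lambda$ is Lipschitz.

\smallskip
\begin{lemma}\label{lemVariance}
Consider a Poisson graph whose kernel entry $(i,j)$ lies in $[0,2]$ and is a function of independent labels of $i$ and $j$.
Every Lipschitz function of this graph has variance $\bigO(nd^2)$.
\end{lemma}
\begin{IEEEproof}
Given the labels, the variance is at most $2m$ by the Poisson Poincar\'e inequality.
Changing one label changes the Poisson means by at most $2d$ in total, hence the conditional expectation by at most $2d$.
The Efron--Stein inequality concludes.
Both inequalities are in \cite{BLM13}.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lemCriterion} and of the upper bound in Theorem~\ref{thmFine}}

Let $N_E=\binom{m+k_E-1}{m}$ be the number of tables $(m_{ab})$.
Rearranging \eqref{eqCriterion} gives
\begin{equation}\label{eqGain}
\gamma(M)=\log\frac{Y_M}{B(n,k_S)B(n,k_T)}+D_S+D_T,
\end{equation}
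where
\begin{align*}
Y_M&=\frac{\prod m_{ab}!}{N_E\,m!}\prod_{a,b}\Big(\frac{n^2}{n_an_b}\Big)^{m_{ab}},\\
D_S&=\sum_{j=0}^{m-1}\log\Big(1+\frac jn\Big)-\sum_a\sum_{j=0}^{m_a-1}\log\Big(1+\frac j{n_a}\Big),
\end{align*}
and $D_T$ is analogous.
If $H$ is the entropy of $(m_{ab}/m)$, the method of types gives
\begin{equation}\label{eqTypes}
e^{mH}/N_E\le m!\big/\textstyle\prod m_{ab}!\le e^{mH}.
\end{equation}
Hence $\log Y_M=mJ+\bigO(k_E\log m)$.
The sum $\sum_{j<\mu}\log(1+j/\nu)$ is below the corresponding integral $(\mu+\nu)\log(1+\mu/\nu)-\mu$, by at most $\log(1+\mu/\nu)$.
Hence
\begin{equation}\label{eqDegree}
|D_S+(m+n)R_S|\le k_S\log(1+m).
\end{equation}
Finally, $j^n/j!\le B(n,j)\le j^n$.
This proves Lemma~\ref{lemCriterion}.

For fixed partitions, set $Y_M=0$ on graphs that do not have $m$ edges.
Under $P_0$ and given $m$ edges, each table has probability $1/(N_EY_M)$, so $\E_0Y_M\le1$.
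The sum of $Y_M/(B(n,k_S)B(n,k_T))$ over all models thus has $P_0$-expectation at most $n^2$.
By \eqref{eqMarkov}, it is at most $mn^2e^\Lambda$ outside a negligible set.
The upper bound in Theorem~\ref{thmFine} follows from \eqref{eqGain} and \eqref{eqDegree}.

\subsection{Proof of the lower bound in Theorem~\ref{thmFine}}

We build a blockmodel with $k$ labels per side, in which a fraction $\alpha$ of the coclusters is empty.
We then show that Lipschitz functions can hardly distinguish it from $P$.

\smallskip
\subsubsection{The fine blockmodel}
Define $\kappa$, $\alpha$ and $\beta$ by
\begin{equation}\label{eqKappa}
\begin{gathered}
m\kappa=2nL-mI+\E_P\Lambda-\eta n,\\
\alpha=1-e^{-\kappa},\qquad\beta=(1+\delta)^2\alpha/(1-\alpha).
\end{gathered}
\end{equation}
By convexity of the divergence, $0\le\E_P\Lambda\le mI\le m\delta^2$.
Thus $2L-d\delta^2-1\le d\kappa\le2L$, and \eqref{eqSizes} gives
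\begin{equation}\label{eqAlpha}
\alpha\le4\cdot10^{-4},\quad d\beta\le2.01L,\quad d\alpha(1-\delta)\ge1.99L.
\end{equation}

A \emph{labeling} $z=(f,g)$ gives labels $f_i,g_j\in\{1,\dots,k\}$ to the sources and targets.
It is \emph{balanced} if each label is used $n/k\pm n/k^2$ times on each side.
By Chebyshev's inequality, a uniform labeling is balanced except with probability $2k^4/n$.
For a $k\times k$ matrix $V$, let $V^z=(V_{f_ig_j})$.
For two labelings, let $u_S$ and $u_T$ be the fractions of sources and of targets on which they agree.

\smallskip
\begin{lemma}\label{lemDesign}
There are $k\times k$ matrices $V$ and $\Theta$, with $|V_{ab}-1|\le\delta$ and $\Theta_{ab}\in\{0,V_{ab}/(1-\alpha)\}$, that have the following properties. We write $\Delta=\Theta-V$ and $\xi=k^{-0.4}$.
\begin{itemize}
\item[(a)] The expectations of any Lipschitz function under $P$ and under the Poisson graph with kernel $V^z$, for uniform $z$, differ by at most $m\xi$.
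\item[(b)] Up to errors $\bigO(\xi)$, the average of $\varphi(V)$ is $I$, that of $\varphi(\Theta)$ is $I+\kappa$, and each row and column of $\Theta$ has average $1$.
\item[(c)] All balanced $z,z'$ satisfy, up to errors $\bigO(\xi)$,
\begin{align*}
\langle\Theta^z-1,\Theta^{z'}-1\rangle&\le\delta^2+\beta u_Su_T,\\
\langle\Delta^z,\Delta^{z'}\rangle&\le\beta u_Su_T,\\
\|\sqrt{\Theta^z}-\sqrt{\Theta^{z'}}\|^2&\ge2\alpha(1-\delta)(1-u_Su_T).
\end{align*}
\item[(d)] For all balanced $z,z'$, all but $\bigO(nk^{-0.2})$ sources $i$ have a label $a=f_i$ such that
\begin{equation}\label{eqRow}
\frac1n\sum_j(\Theta_{ag_j}\!-1)(\Theta_{ag'_j}\!-1)\le\delta^2+\beta u_T+k^{-0.2}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Draw independent uniform points $X_1,\dots,X_k$ and $Y_1,\dots,Y_k$, and put $V_{ab}=W(X_a,Y_b)$.
Independently for each entry, let $\Theta_{ab}$ be $0$ with probability $\alpha$ and $V_{ab}/(1-\alpha)$ otherwise.
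We show that each property holds with probability tending to $1$ with $k$.

(a) First replace the uniform positions of the sources by uniform draws from $X_1,\dots,X_k$.
Given the target positions, the rows are independent in both models.
Let $\lambda(x)$ be the likelihood ratio of a row with position $x$, so that $\E_0\lambda(x)^2\le e^{d\delta^2}$.
The two row densities differ by $D=k^{-1}\sum_a\lambda(X_a)-\int\lambda$, and $\E_0D^2$ has mean at most $e^{d\delta^2}/k$ over the sample.
Replacing one row changes the expectation of any Lipschitz function by at most
\[
\E_0\big[\deg(i)\,|D|\big]\le(d+1)(\E_0D^2)^{1/2}.
\]
Replace the rows one at a time, and then treat the columns in the same way, given the source labels.
The total change is bounded, for all Lipschitz functions at once, by a quantity of mean at most $2n(d+1)(e^{d\delta^2}/k)^{1/2}\le4mk^{-0.49}$.
Markov's inequality gives (a).

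(b) Given $V$, the means of $\Theta_{ab}$ and $\varphi(\Theta_{ab})$ are $V_{ab}$ and $\varphi(V_{ab})+\kappa V_{ab}$.
By the bounded differences inequality \cite{BLM13}, applied first to $V$ and then to $\Theta$, each of the $2k+2$ claims fails with probability $\exp(-\Omega(k^{0.2}))$.

(c) and (d). Fix $V$. Let $\psi(a,b,a',b')$ be one of
\[
(\Theta_{ab}-1)(\Theta_{a'b'}-1),\ \ \Delta_{ab}\Delta_{a'b'},\ \ (\sqrt{\Theta_{ab}}-\sqrt{\Theta_{a'b'}})^2,
\]
and let $\psi^\circ$ be $\psi$ minus its mean.
If $(a,b)\ne(a',b')$, the three means are respectively at most $\delta^2$, zero, and at least $2\alpha(1-\delta)$.
If $(a,b)=(a',b')$, they are at most $\delta^2+\beta$, at most $\beta$, and zero.

Fix permutations $\sigma,\tau$ of the labels and signs $s_a$.
Each entry of $\Theta$ affects at most two terms of $\sum_{a,b}s_a\psi^\circ(a,b,\sigma a,\tau b)$.
This sum therefore exceeds $k^{1.6}$ with probability $\exp(-\Omega(k^{1.2}))$.
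By a union bound over the $2^kk!^2$ choices,
\begin{equation}\label{eqCoupling}
\sum_{a,a'}\rho_S(a,a')\Big|\sum_{b,b'}\rho_T(b,b')\,\psi^\circ(a,b,a',b')\Big|\le\xi
\end{equation}
whenever $k\rho_S$ and $k\rho_T$ are permutation matrices.
The left side is linear in $\rho_S$ and convex in $\rho_T$.
By Birkhoff's theorem, \eqref{eqCoupling} holds for all distributions with uniform marginals.

Let $\rho$ be the joint empirical distribution of two balanced labelings on one side.
The marginals of $\rho/(1+1/k)$ are at most $1/k$, so this matrix can be completed, by adding mass, to a distribution with uniform marginals.
That distribution is within $\ell_1$ distance $2/k$ of $\rho$.
So \eqref{eqCoupling} holds with $\bigO(\xi)$ for balanced labelings, which gives (c).
Applying it to $(f,g)$ and $(f,g')$, and using Markov's inequality over the sources, gives (d).
\end{IEEEproof}

\smallskip
\subsubsection{Interpolation}
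Fix such matrices.
For $t\in[0,1]$, draw a uniform labeling $z$ and, given $z$, two independent Poisson graphs with kernels $t\Theta^z$ and $(1-t)V^z$.
The pair of graphs is called the \emph{data}, and $G$ is their union.
Let $Q_t$ be the law of this experiment and $\E^t$ its expectation.

As a reference law for the data, we use the constant kernels $t$ and $1-t$.
The union then has law $P_0$, and we keep the notation $\E_0$.
Let $\LR_z$ be the likelihood ratio of the data given $z$, and let $Z=k^{-2n}\sum_z\LR_z$.
Identities \eqref{eqSecond} and \eqref{eqHalf} apply to the two graphs with $tm$ and $(1-t)m$ in place of $m$.

Let $z'=(f',g')$ be drawn from the posterior distribution of $z$, independently of $z$ given the data.
The pairs $(z,\text{data})$ and $(z',\text{data})$ have the same law.

\smallskip
\begin{lemma}\label{lemOverlap}
If $|\E^t\Lambda-\E_P\Lambda|\le\eta n/4$, then $\E^tu_S=\bigO(k^{-0.2})$.
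\end{lemma}
\begin{IEEEproof}
At a cost of $4k^4/n$ in probability, we restrict to balanced $z,z'$.
Put $s=(u_S+u_T)/2$, so that $u_Su_T\le s^2$.
We exclude three ranges of $s$, and then bound $u_S$ in the remaining one.

\emph{Intermediate agreement.}
We have $Q_t(Z<e^{-n})\le e^{-n}$.
A given pair $(z,z')$ occurs together with $Z\ge e^{-n}$ with probability at most $e^nk^{-4n}\E_0\LR_z\LR_{z'}$.
A fraction at most $4^nk^{-2ns}$ of all pairs have a given value of $s$.
By \eqref{eqSecond}, Lemma~\ref{lemDesign}(c), \eqref{eqSizes} and \eqref{eqAlpha}, the probability of that value is at most
\[
\exp\big(nL\,(2.01\,ts^2-2s+0.001)\big).
\]
The last factor in the exponent is below $-0.01$ if $0.01\le s\le0.98$, and also if $s\ge0.98$ and $t\le0.9$.
These cases have total probability $e^{-\Omega(n)}$.

\emph{High agreement.}
Suppose that $t>0.9$ and that $v=1-s$ lies in $[k^{-0.2},0.02]$.
The posterior probability of $z'$ is at most $\LR_{z'}/(\LR_z+\LR_{z'})\le\sqrt{\LR_{z'}/\LR_z}$.
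Given $z$, the labeling $z'$ is thus drawn with probability at most
\[
\E_0\sqrt{\LR_z\LR_{z'}}\le\exp(-3.5\,nLv).
\]
Here we used \eqref{eqHalf}, Lemma~\ref{lemDesign}(c), \eqref{eqAlpha}, $1-s^2\ge1.98v$ and $0.9\cdot1.99\cdot1.98>3.54$.
The number of labelings that differ from $z$ in at most $2nv$ vertices is at most
\begin{equation}\label{eqBall}
(ek/v)^{2nv}\le\exp(2.5\,nLv).
\end{equation}
So this case has probability at most $2n\exp(-nk^{-0.2})$.

\emph{Almost complete agreement.}
This case is excluded by the choice of $\kappa$.
Given $z$, the variable $\log\LR_z$ has variance $\bigO(m)$ and mean
$m\langle t\varphi(\Theta^z)+(1-t)\varphi(V^z),1\rangle$.
This mean changes by at most $d$ when one label changes.
So $\log\LR_z$ has variance $\bigO(nd^2)$, and its mean is at most $m(I+\kappa)+\bigO(m\xi)$ by Lemma~\ref{lemDesign}(b).
Also $Q_t(Z<e^{\Lambda-x})\le e^{-x}\E_0e^\Lambda=e^{-x}$.
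With Lemma~\ref{lemVariance} and the hypothesis, we obtain
\begin{align*}
\log\LR_z&\le m(I+\kappa)+\eta n/4,\\
\log Z&\ge\Lambda-\eta n/8\ge\E_P\Lambda-\eta n/2,
\end{align*}
except with probability $\bigO(d^2/(\eta^2n))$.
By \eqref{eqKappa}, the posterior probability $k^{-2n}\LR_z/Z$ of $z$ is then at most $e^{-\eta n/4}$.
The same statement holds for $z'$.
Using \eqref{eqBall} with $v=k^{-0.2}$, we get
\[
Q_t(s>1-k^{-0.2})\le\bigO\Big(\frac{d^2}{\eta^2n}\Big)+e^{2.5nLk^{-0.2}-\eta n/4}.
\]
This is $\bigO(k^{-0.2})$ by \eqref{eqSizes}.

\emph{Low agreement.}
It remains to treat $s<0.01$, which implies $u_T<0.02$.
Fix a source $i$.
Let $\nu$ be the posterior distribution of $g$ given the data without row $i$.
Let $\lambda(a,g)$ be the likelihood ratio of row $i$, in both graphs, when $f_i=a$.
Put $Z_i=k^{-1}\sum_{a,g}\nu(g)\lambda(a,g)$.
This is the conditional likelihood ratio of the row given the other rows, so $Q_t(Z_i<k^{-1/2})\le k^{-1/2}$.

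Call $(a,g,g')$ \emph{regular} if $u_T<0.02$ and \eqref{eqRow} holds.
For a regular triple,
\[
\E_0\,\lambda(a,g)\lambda(a,g')\le e^{d(\delta^2+0.02\beta+k^{-0.2})}\le k^{0.05}.
\]
Given the other rows, the probability that $f_i=f'_i$, that $(f_i,g,g')$ is regular and that $Z_i\ge k^{-1/2}$ is at most
\[
k^{1/2}\!\!\sum_{(a,g,g')\text{ regular}}\!\!\frac{\nu(g)\nu(g')}{k^2}\,\E_0\,\lambda(a,g)\lambda(a,g')\le k^{-0.45}.
\]
By Lemma~\ref{lemDesign}(d), only a fraction $\bigO(k^{-0.2})$ of the sources give irregular triples.
Averaging over $i$ completes the proof.
\end{IEEEproof}
\smallskip

Given $z$, the union $G$ is a Poisson graph with kernel $V^z+t\Delta^z$.
Let $G+ij$ denote $G$ with one more edge $(i,j)$.
For a Lipschitz function $\Phi$, differentiating the Poisson probabilities gives
\[
\frac{\partial}{\partial t}\E^t\Phi=\frac m{n^2}\sum_{i,j}\E^t\big[\Delta^z_{ij}\,(\Phi(G+ij)-\Phi(G))\big].
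\]
We may replace $\Delta^z_{ij}$ by its posterior mean, whose square has expectation $\E^t\Delta^z_{ij}\Delta^{z'}_{ij}$.
Under the hypothesis of Lemma~\ref{lemOverlap}, the Cauchy--Schwarz inequality and Lemma~\ref{lemDesign}(c) then give
\begin{equation}\label{eqDrift}
\Big|\frac{\partial}{\partial t}\E^t\Phi\Big|\le m\big(\E^t\langle\Delta^z,\Delta^{z'}\rangle\big)^{1/2}=\bigO(mk^{-0.1}).
\end{equation}

Apply this to $\Phi=\Lambda$.
The continuous function $|\E^t\Lambda-\E_P\Lambda|$ is at most $m\xi$ at $t=0$, by Lemma~\ref{lemDesign}(a).
Up to the first time it reaches $\eta n/4$, it is $\bigO(mk^{-0.1})=\bigO(nk^{-0.099})$.
So it never reaches that value, and \eqref{eqDrift} holds on all of $[0,1]$.
Hence every Lipschitz $\Phi$ satisfies
\begin{equation}\label{eqClose}
|\E^1\Phi-\E_P\Phi|=\bigO(mk^{-0.1}).
\end{equation}

\subsubsection{Extraction of the model}
Let $\mathcal G$ be the set of graphs that have a balanced labeling whose table satisfies
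$\sum_{a,b}|m_{ab}-m\Theta_{ab}/k^2|\le mk^{-1/2}$.
Under $Q_1$, given a balanced $z$, this sum has mean $\bigO(m/k+k\sqrt m)$.
So $Q_1(G\in\mathcal G)\ge1/2$.

Let $\Phi$ be the least number of edge insertions and deletions needed to reach $\mathcal G$.
It is Lipschitz, and Lemma~\ref{lemVariance} gives $\E^1\Phi=\bigO(d\sqrt n)$.
By \eqref{eqClose}, Lemma~\ref{lemVariance} and Chebyshev's inequality, outside a negligible set,
\[
\Phi=\bigO(mk^{-0.1}),\qquad\Lambda\le\E_P\Lambda+\eta n/2.
\]
Consider such a graph with $m$ edges.
It has a balanced labeling for which the numbers $T_{ab}=k^2m_{ab}/m$ differ from $\Theta_{ab}$ by $\bigO(k^{-0.1})$ on average.
Let $M$ be the corresponding model.

By balance, $J$ is the average of $\varphi(T)$ up to $\bigO(1/k)$.
For $x\ge0$ and $y\in[0,2]$, we have $\varphi(x)\ge\varphi(y)-\bigO(|x-y|^{0.9})$.
Jensen's inequality and Lemma~\ref{lemDesign}(b) give $J\ge I+\kappa-\bigO(k^{-0.09})$.

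The two distributions that define $R_S$ are within $\ell_1$ distance $\bigO(k^{-0.1})$, and their ratio is at most $2k$.
Since $\varphi(x)\le|x-1|\max(1,\log x)$, we get $R_S=\bigO(Lk^{-0.1})$, and likewise for $R_T$.
Lemma~\ref{lemCriterion} and \eqref{eqKappa} now give
\begin{align*}
\gamma(M)&\ge m(I+\kappa)-2nL-\bigO(mk^{-0.09})\\
&=\E_P\Lambda-\eta n-\bigO(nk^{-0.089})\ge\Lambda-2\eta n.
\end{align*}
With Lemma~\ref{lemTransfer}, this proves Theorem~\ref{thmFine}.
Since $H_S+H_T\le2L$, the same bound holds for any criterion of ICL type.

\subsection{Proof of Theorems~\ref{thmCoarse} and~\ref{thmICL}}

Put $\Gamma(M)=mJ-n(H_S+H_T)$.
Call a model \emph{spread} if, on at least one side, no cluster has more than $0.9n$ vertices.

\smallskip
\begin{lemma}\label{lemWaste}
W.h.p., all models with $k_E\le K$ satisfy $\Gamma(M)\le\Lambda+\bigO(K\log m)$, and the spread ones satisfy $\Gamma(M)\le\Lambda-2nk^{-1/100}$.
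\end{lemma}
\begin{IEEEproof}
The \emph{type} of a model consists of its cluster sizes and its table.
There are $N=\exp(\bigO(K\log m))$ types with $k_E\le K$.
Fix one, and put $U_{ab}=n^2m_{ab}/(mn_an_b)$.
Let $\pi$ be the law of independent labels with probabilities $\pi_a=n_a/n$ and $\pi_b=n_b/n$.
Define
\[
X=\max_z\,\pi(z)\,\LR_{U^z},
\]
where $z$ ranges over the labelings with the given cluster sizes.
If a model has this type on $G$, then $e^{\Gamma(M)}\le X$.
By \eqref{eqMarkov}, outside a negligible set, all types satisfy
\begin{equation}\label{eqTypeBound}
\log X\le\Lambda+\log(mN)+\log\E_0X.
\end{equation}
Bounding the maximum by a sum gives $\E_0X\le1$, which proves the first claim.

By \eqref{eqSecond}, $\E_Pe^\Lambda=\E_0e^{2\Lambda}\le e^{m\delta^2}$.
So $\Lambda\le m\delta^2+n$ outside a negligible set.
The first claim then shows that only types with $dJ\le h$ occur, where
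\[
h=\log K+d\delta^2+2\le101\,\varepsilon\ell+2.
\]

Consider such a type that is spread, say on the source side.
We have $J=\sum_a\pi_aJ_a$, where $J_a=\sum_b\pi_b\varphi(U_{ab})$.
The labels with $dJ_a\le20h$ have total weight at least $0.95$, and each has weight at most $0.9$.
So two of them, $a_1\ne a_2$, have weight at least $1/(20K)$.

Fix target labels $g$ with the given sizes, and let $\lambda_a$ be the likelihood ratio of a row with label $a$.
By \eqref{eqHalf} and $\varphi(x)\ge(\sqrt x-1)^2$,
\[
\E_0\sqrt{\lambda_{a_1}\lambda_{a_2}}\ge e^{-dJ_{a_1}-dJ_{a_2}}\ge e^{-40h}.
\]
The Cauchy--Schwarz inequality gives $\E_0\min(\lambda_{a_1},\lambda_{a_2})\ge e^{-80h}/2$.
Therefore
\[
\E_0\max_a\pi_a\lambda_a\le1-\frac{e^{-80h}}{40K}\le1-3k^{-1/100},
\]
because $80h+\log K\le8180\,\varepsilon\ell+160$ and $L/100\ge10^4\varepsilon\ell$.

In the definition of $X$, bound the maximum over $g$ by a sum, and maximize separately over the label of each source.
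The rows are independent under $P_0$, so $\E_0X\le\exp(-3nk^{-1/100})$.
Inserting this in \eqref{eqTypeBound} proves the second claim.
\end{IEEEproof}
\smallskip

By Lemma~\ref{lemCriterion}, a model with $k_E\le K$ satisfies
\[
\gamma(M)\le\Gamma(M)-n(\log k_E-H_S-H_T)+\bigO(K\log m).
\]
If it is spread, Theorem~\ref{thmCoarse} follows from the second claim of Lemma~\ref{lemWaste}.
If it is not spread and $k_E\ge2$, we may assume that $k_S\ge2$.
The quantity $\log k_S-H_S$ is the divergence of $(n_a/n)$ from the uniform distribution.
It is at least $2(0.9-0.5)^2=0.32$ by Pinsker's inequality, so Theorem~\ref{thmCoarse} follows from the first claim.

For a criterion of ICL type, a spread model with $k_E\le K$ has gain at most $\Gamma(M)+\bigO(K\log m)\le\Lambda-nk^{-1/100}$.
It is beaten by the model built for Theorem~\ref{thmFine}.
This proves Theorem~\ref{thmICL}.

\subsection{Proof of Theorems~\ref{thmMain} and~\ref{thmDetection}}

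We have $2\eta<k^{-1/100}$ and $k\le\sqrt m$.
By Theorems~\ref{thmFine} and~\ref{thmCoarse}, w.h.p. no best model has $2\le k_E\le K$, with or without the restriction to $\sqrt m$ clusters.
If $\Lambda>2\eta n$, the model of Theorem~\ref{thmFine} also beats the null model.

Let $M$ be a best model with $k_E>K$.
In \eqref{eqCriterion}, drop the nonnegative binomial terms indexed by $a$ and $b$.
Apply the lower bound of \eqref{eqTypes} to the table, and its upper bound to the two margins.
Since $\binom{m+n-1}{m}\le(e(1+d))^n$, we get
\begin{align*}
0\le\gamma(M)\le{}&m\hat I+2n\log(e(1+d))\\
&-\log B(n,k_S)-\log B(n,k_T).
\end{align*}
The number $B(n,j)$ increases with $j$ and is at least $j^{n-j}$.
So $\log B(n,j)\ge(n/3)\log j$ for all $j\le n$.
By \eqref{eqH}, $2\log(e(1+d))\le(\log K)/12$.
Hence $d\hat I\ge(\log K)/4=25\,\varepsilon\ell$.

Let $u$ be the uniform density on pairs of vertices.
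It is a product distribution, so $\KL(\hat p\|u)\ge\hat I$.
The variational formula for the divergence gives
\begin{align*}
\KL(\hat p\|u)&=\KL(\hat p\|p)+\E_{\hat p}\log(p/u)\\
&\le2\,\KL(\hat p\|p)+\log\E_p(p/u).
\end{align*}
The last term is at most $\delta^2/(1-\delta)^2\le2\varepsilon\ell/d$.
Thus $\KL(\hat p\|p)\ge10\,\varepsilon\ell/d$, which proves Theorem~\ref{thmMain}.

For the first part of Theorem~\ref{thmDetection}, let $\zeta$ record which of the $r$ intervals contains each position, and let $W_r$ be the $r\times r$ matrix of averages of $W$.
By the same variational formula,
\[
\E\,\KL\big(P(\cdot\,|\,\zeta)\,\|\,P_0\big)\ge\E\log\LR_{W_r^\zeta}=mI_r.
\]
The left side equals $\E_P\Lambda$ plus the mutual information between $\zeta$ and $G$, which is at most $2n\log r$.
So $\E_P\Lambda\ge n$.
By Lemma~\ref{lemVariance}, $\Lambda\ge n/2>2\eta n$ outside a negligible set.

For the second part, let $\mathcal A$ be the set of graphs with $m$ edges on which the test rejects.
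Then
\[
P\big(\mathcal A\cap\{\Lambda\le2\eta n\}\big)\le e^{2\eta n}P_0(\mathcal A)\le e^{-\eta n},
\]
so this set is negligible.
In both parts, Lemma~\ref{lemTransfer} and Theorem~\ref{thmMain} conclude the proof.

\end{document}
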